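\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the convergence of Tomlin's HOTS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomlin's HOTS algorithm ranks web pages by the dual variables of a maximum entropy flow on the web graph. Fercoq proved that it converges as soon as some feasible flow uses every arc, at a linear rate given by the second eigenvalue of its Jacobian. His proof goes through nonlinear Perron-Frobenius theory.

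We give a short and self-contained proof of this theorem, with the same hypothesis and the same rate. Once the artificial node of the model is eliminated, a HOTS step compares the row and column sums of a positive matrix. Completing a square shows that the step strictly decreases the dual objective, and completing a second square keeps the spectrum of the Jacobian away from $-1$. Only calculus and the spectral theorem for symmetric matrices are used. The proof also covers the ideal HOTS algorithm for matrix balancing.
\end{abstract}

\section{Introduction}

Link-based ranking methods, such as PageRank~\cite{BP}, score web pages using only the directed graph of their hyperlinks. In the HOTS method of Tomlin~\cite{Tomlin}, web traffic is modelled as a circulation of maximum entropy on this graph. The score of a page is the exponential of the multiplier of its conservation constraint, and all the scores are updated simultaneously by a fixed point iteration. The \emph{ideal} version of the algorithm applies to strongly connected graphs. The \emph{effective} version handles general graphs by sending a prescribed part of the traffic through an artificial node.

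The ideal problem is that of matrix balancing: find a diagonal similarity that makes each row sum of a nonnegative matrix equal to the corresponding column sum. The classical method corrects one index at a time~\cite{Osborne,SZ}, and its running time has been bounded by potential function arguments~\cite{ORY,AP,CAD}. There, each step is an exact minimization along a coordinate, whereas making all the corrections at once can produce oscillations. Convergent simultaneous updates for sums of exponentials were given by Collins, Schapire and Singer~\cite{CSS} and by Lange and Zhou~\cite{LZ}, but in our setting their step is half of Tomlin's (Remark~\ref{rem:mm}).

Knight~\cite{Knight} pointed out that HOTS came without a convergence result. Fercoq supplied one in~\cite[Theorems~4.5 and~4.6]{Fercoq}, building on his study of the dual function in~\cite{FercoqPerron}. He first treats the ideal algorithm by nonlinear Perron-Frobenius theory. He then shows that the dual objective does not increase along the effective algorithm, and identifies the limit points by restarting the ideal algorithm from them. This is the only earlier proof that we know of.

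In this paper, we prove Fercoq's theorem directly (Theorem~\ref{thm:effective}). The idea is to count a passage from page~$i$ to page~$j$ through the artificial node as traffic on an arc $(i,j)$. In particular, every page acquires a loop. One step of the algorithm lowers the dual objective by at least a sum of squares indexed by the arcs, and the loops force this sum to be positive except at fixed points. Strict decrease removes the need for the ideal algorithm and for the theory behind it. The same loops bound the spectrum of the Jacobian, whose entries we never compute. No result from the papers cited is assumed.

The paper is organized as follows. Section~\ref{sec:lyap} contains the convergence argument. We apply it to the ideal algorithm in Section~\ref{sec:ideal} and, independently, to the effective algorithm in Section~\ref{sec:effective}. Section~\ref{sec:comparison} says which ingredients come from the earlier proof and which are avoided.

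\section{A strict Lyapunov function for simultaneous scaling}\label{sec:lyap}

Unless stated otherwise, indices range over $[n]=\{1,\dots,n\}$. We write $\one$ for the vector of ones and call its multiples constant vectors. Rates of convergence have the same meaning as in~\cite{FercoqPerron,Fercoq}.

\begin{definition}
A sequence $(p^k)$ converges to $p^*$ \emph{linearly at rate} $\sigma<1$ if $\limsup_k\norm{p^k-p^*}^{1/k}\le\sigma$. For a square matrix $J$, we denote by $\abs{\lambda_2(J)}$ the largest modulus of an eigenvalue different from~$1$ (zero if there is none).
\end{definition}

Fix a nonnegative $n\times n$ matrix $A\ne0$, with smallest positive entry $A_{\min}$, and a number $\gamma\ge0$. For $p\in\R^n$, let
\[
S(p)=\sum_{i,j}A_{ij}e^{p_i-p_j},\qquad T(p)=\sum_{i,j}e^{p_i-p_j},\qquad \Phi=\log S+\gamma\log T,
\]
\[
P_{ij}=\frac{A_{ij}e^{p_i-p_j}}{S(p)},\qquad Q_{ij}=\frac{e^{p_i-p_j}}{T(p)},\qquad W=P+\gamma Q .
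\]
Thus $P$ and $Q$ are probability distributions on pairs $(i,j)$. Let $r=W\one$ and $c=W^T\one$ be the row and column sums of $W$. We study the map
\begin{equation}\label{eq:F}
F(p)=p+h,\qquad\text{where}\quad h_i=\frac12\log\frac{c_i(p)}{r_i(p)} .
\end{equation}
Adding a constant vector to $p$ changes neither $\Phi$ nor $W$, so that $F(p+t\one)=F(p)+t\one$.

The digraph $G$ of the pairs $(i,j)$ with $W_{ij}>0$ does not depend on $p$. Throughout this section, we assume that $G$ is strongly connected, so that $r$ and $c$ are positive, and that for $x\in\R^n$,
\begin{equation}\label{eq:odd}
x_i+x_j=0\ \text{ for every arc $(i,j)$ of $G$}\quad\Longrightarrow\quad x=0 .
\end{equation}
Both assumptions hold automatically when $\gamma>0$, since $G$ then contains every arc, including the loops $(i,i)$.

\begin{lemma}\label{lem:convex}
We have $\nabla\Phi=r-c$ and, for all $x\in\R^n$,
\begin{equation}\label{eq:hess}
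0\le x^T\nabla^2\Phi\,x\le\sum_{i,j}W_{ij}(x_i-x_j)^2 ,
\end{equation}
with equality on the left if and only if $x$ is constant. Hence the fixed points of $F$ are the minimizers of $\Phi$, and any two of them differ by a constant vector.
\end{lemma}

\begin{proof}
Let $\xi_{ij}=x_i-x_j$. The first two derivatives of $t\mapsto\log S(p+tx)$ at $0$ are the mean and the variance of $\xi$ under $P$, and likewise for $T$ and $Q$. Therefore
\[
x^T\nabla\Phi=\sum_{i,j}W_{ij}\xi_{ij}=x^T(r-c),\qquad x^T\nabla^2\Phi\,x=\Var_P\xi+\gamma\Var_Q\xi .
\]
A variance lies between zero and the second moment, which gives~\eqref{eq:hess}. Equality on the left means that $\xi$ takes a single value on the arcs of $G$. This value is zero, as we see by summing along a cycle, so $x$ is constant. Thus $\Phi$ is convex, and strictly convex on every line not parallel to~$\one$. Finally, $F(p)=p$ means $r=c$, that is, $\nabla\Phi(p)=0$.
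\end{proof}

The key step is the following inequality.

\begin{lemma}[Lyapunov function]\label{lem:descent}
With $h$ as in~\eqref{eq:F},
\[
\Phi(F(p))\le\Phi(p)-R(p),\qquad\text{where}\quad R(p)=\frac12\sum_{i,j}W_{ij}\bigl(e^{h_i}-e^{-h_j}\bigr)^2 .
\]
Moreover, $R(p)=0$ implies $F(p)=p$.
\end{lemma}

\begin{proof}
Applying $\log t\le t-1$ to $S(p+h)/S(p)$ and to $T(p+h)/T(p)$, we get
\begin{equation}\label{eq:log}
\Phi(p+h)-\Phi(p)\le\sum_{i,j}W_{ij}e^{h_i-h_j}-(1+\gamma).
\end{equation}
By the definition of $h$,
\begin{equation}\label{eq:sums}
\sum_{i,j}W_{ij}e^{2h_i}=\sum_ic_i=1+\gamma,\qquad \sum_{i,j}W_{ij}e^{-2h_j}=\sum_jr_j=1+\gamma .
\end{equation}
Expanding the squares in $R$ now shows that the right-hand side of~\eqref{eq:log} equals $-R(p)$. If $R(p)=0$, then $h_i+h_j=0$ on every arc, so $h=0$ by~\eqref{eq:odd}.
\end{proof}

Its infinitesimal version locates the spectrum of the Jacobian.

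\begin{lemma}\label{lem:spectrum}
Let $q$ be a fixed point of $F$ and $D=\diag(r(q))=\diag(c(q))$. Then $J=\nabla F(q)$ is self-adjoint for the inner product $\langle x,y\rangle=x^TDy$. Its eigenvalues lie in $(-1,1]$, and the eigenvalue $1$ is simple, with eigenvector $\one$.
\end{lemma}

\begin{proof}
Let $H=\nabla^2\Phi(q)$. Differentiating~\eqref{eq:F} at $q$ gives $J=I+\frac12D^{-1}\nabla(c-r)=I-\frac12D^{-1}H$, so $DJ$ is symmetric. By Lemma~\ref{lem:convex}, $\langle x,(I-J)x\rangle=\frac12x^THx$ is nonnegative and vanishes exactly on constant vectors. Since $2x^TDx=\sum_{i,j}W_{ij}(x_i^2+x_j^2)$, the upper bound in~\eqref{eq:hess} gives
\[
\langle x,(I+J)x\rangle=2x^TDx-\frac12x^THx\ \ge\ \frac12\sum_{i,j}W_{ij}(x_i+x_j)^2 ,
\]
which is positive for $x\ne0$ by~\eqref{eq:odd}. We conclude by the spectral theorem.
\end{proof}

Let $K=\{p\in\R^n:\min_ip_i=0\}$. We say that $\Phi$ is \emph{coercive} on $K$ if $\Phi(p)\to+\infty$ when $p\in K$ and $\max_ip_i\to\infty$.

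\begin{theorem}\label{thm:general}
If $\Phi$ is coercive on $K$, then every sequence $p^{k+1}=F(p^k)$ converges to a fixed point $p^*$ of $F$, linearly at rate $\abs{\lambda_2(\nabla F(p^*))}<1$.
\end{theorem}

\begin{proof}
Let $q^k=p^k-(\min_ip^k_i)\one\in K$. By Lemma~\ref{lem:descent}, $\Phi(q^{k+1})\le\Phi(q^k)-R(q^k)$. By coercivity, $(q^k)$ is bounded, so $\Phi(q^k)$ converges and $R(q^k)\to0$. As $R$ is continuous, every limit point of $(q^k)$ is a fixed point of $F$ in $K$. There is at most one such point by Lemma~\ref{lem:convex}, so $(q^k)$ converges to a fixed point $q$.

Take $J$ and the inner product from Lemma~\ref{lem:spectrum}, with the associated norm, and let $\sigma=\abs{\lambda_2(J)}<1$. Write $p^k=q+t_k\one+x^k$ with $\langle x^k,\one\rangle=0$. Then $x^k\to0$, since it is the orthogonal projection of $q^k-q$ on $\one^\perp$, and
\[
p^{k+1}=F(q+x^k)+t_k\one=q+t_k\one+Jx^k+O(\norm{x^k}^2).
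\]
The vector $Jx^k$ is orthogonal to $\one$ and has norm at most $\sigma\norm{x^k}$. Hence
\[
\norm{x^{k+1}}\le(\sigma+o(1))\norm{x^k},\qquad t_{k+1}-t_k=O(\norm{x^k}^2).
\]
For every $\tau\in(\sigma,1)$, both quantities are therefore $O(\tau^k)$. Summing a geometric series, we see that $t_k$ has a limit $t$ and that $p^k=p^*+O(\tau^k)$, where $p^*=q+t\one$. This point is fixed, and $\nabla F(p^*)=J$.
\end{proof}

\section{The ideal HOTS algorithm}\label{sec:ideal}

Let $A$ be the adjacency matrix of the web graph, or any nonzero nonnegative matrix. When $A$ is irreducible, the ideal HOTS algorithm iterates the map
\[
f(p)=\tfrac12\bigl(\log(A^Te^p)-\log(Ae^{-p})\bigr),
\]
where $\log$ and $\exp$ act entrywise, and the scores are the entries of $e^p$. We recover \cite[Theorem~3.6]{Fercoq} as the case $\gamma=0$ of Section~\ref{sec:lyap}.

\begin{theorem}
If $A$ is irreducible and $A+A^T$ is primitive, then every orbit of $f$ converges to a fixed point $p^*$, unique up to an additive constant, linearly at rate $\abs{\lambda_2(\nabla f(p^*))}<1$.
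\end{theorem}

\begin{proof}
For $\gamma=0$, the digraph $G$ is that of $A$, and $c_i/r_i=e^{-2p_i}(A^Te^p)_i/(Ae^{-p})_i$, so $F=f$. Some odd power of $A+A^T$ is positive, so every node lies on an undirected closed walk of odd length. This gives~\eqref{eq:odd}.

Coercivity follows from the usual path argument (see for instance~\cite{AP}). If $p\in K$ and $m=\max_ip_i>0$, a shortest path from a node where $p_i=m$ to a node where $p_i=0$ contains an arc with $p_i-p_j\ge m/n$. Thus $\Phi(p)\ge\log A_{\min}+m/n$, and Theorem~\ref{thm:general} and Lemma~\ref{lem:convex} apply.
\end{proof}

\begin{remark}\label{rem:mm}
The inequality $\log t\le t-1$ and the arithmetic-geometric mean inequality bound $\Phi(p+x)-\Phi(p)$ by $\frac12\sum_i(r_ie^{2x_i}+c_ie^{-2x_i})-(1+\gamma)$. The methods of~\cite{CSS,LZ} minimize such separable bounds, which here gives $x=h/2$. At the HOTS step $x=h$, the bound equals zero, and this is why Lemma~\ref{lem:descent} keeps the squares that the bound discards. Assumption~\eqref{eq:odd} cannot be dropped: for $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the map $f$ exchanges $p_1$ and $p_2$.
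\end{remark}

\section{The effective HOTS algorithm}\label{sec:effective}

We no longer assume that $A$ is irreducible. Tomlin's model has an artificial node $n+1$, the network matrix
\[
A'=\begin{bmatrix}A&\one\\ \one^T&0\end{bmatrix},
\]
and a parameter $\alpha$. We take $A\neq0$ and $\frac12<\alpha<1$, without which the algorithm is not defined. The primal problem is to maximize $-\sum_{i,j\in[n+1]}\rho_{ij}(\log(\rho_{ij}/A'_{ij})-1)$ over the flows $\rho\ge0$ such that
\begin{equation}\label{eq:primal}
\begin{gathered}
\sum_{j\in[n+1]}\rho_{ij}=\sum_{j\in[n+1]}\rho_{ji}\quad(i\in[n+1]),\qquad \sum_{i,j\in[n+1]}\rho_{ij}=1,\\
\sum_{j\in[n]}\rho_{n+1,j}=\sum_{i\in[n]}\rho_{i,n+1}=1-\alpha .
\end{gathered}
\end{equation}
A flow has \emph{the same pattern as} $A'$ if $\rho_{ij}>0$ exactly when $A'_{ij}>0$. For $p\in\R^n$, put $U=\sum_ie^{p_i}$ and $V=\sum_je^{-p_j}$, so that $T=UV$. With $\hat p=(p,p_{n+1})$, the dual function is
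\[
\theta(\hat p,\mu,a,b)=Se^\mu+Ue^{\mu-b-p_{n+1}}+Ve^{\mu+a+p_{n+1}}-\mu-(1-\alpha)(a-b).
\]

\begin{algo}[Effective HOTS algorithm~\cite{Tomlin}, {\cite[Section~4]{Fercoq}}]\label{alg:hots}
Start from any $\hat p^{\,0}\in\R^{n+1}$ and iterate the following map $\hat F$. Given $\hat p$, let $(\mu,a,b)$ minimize $\theta(\hat p,\cdot)$, and set
\[
\hat F_i(\hat p)=\frac12\log\frac{\sum_jA_{ji}e^{p_j}+e^{a+p_{n+1}}}{\sum_jA_{ij}e^{-p_j}+e^{-b-p_{n+1}}}\quad(i\in[n]),\qquad \hat F_{n+1}(\hat p)=\frac12\log\frac UV .
\]
The scores at step $k$ are $y^k=\exp(\hat p^{\,k})$. A \emph{HOTS vector} is the exponential of a fixed point of $\hat F$.
\end{algo}

From now on, we use Section~\ref{sec:lyap} with
\[
\gamma=\frac{1-\alpha}{2\alpha-1}>0 ,
\]
so its standing assumptions hold. We first eliminate the artificial node.

\begin{lemma}\label{lem:reduce}
We have $\hat F_i(\hat p)=F_i(p)$ for all $i\in[n]$. Moreover, $\min_{\mu,a,b}\theta(\hat p,\mu,a,b)$ equals $(2\alpha-1)\Phi(p)$ plus a constant.
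\end{lemma}

\begin{proof}
In the variables $\mu$, $u=\mu-b-p_{n+1}$ and $v=\mu+a+p_{n+1}$, the dual function separates:
\[
\theta=\bigl(Se^\mu-(2\alpha-1)\mu\bigr)+\bigl(Ue^u-(1-\alpha)u\bigr)+\bigl(Ve^v-(1-\alpha)v\bigr).
\]
Its unique minimizer is given by $Se^\mu=2\alpha-1$ and $Ue^u=Ve^v=1-\alpha$. This yields the second assertion, together with $e^{a+p_{n+1}}=\gamma S/V$ and $e^{-b-p_{n+1}}=\gamma S/U$. On the other hand, the definition of $W$ gives
\[
c_i=\frac{e^{-p_i}}{S}\Bigl(\sum_jA_{ji}e^{p_j}+\frac{\gamma S}{V}\Bigr),\qquad
r_i=\frac{e^{p_i}}{S}\Bigl(\sum_jA_{ij}e^{-p_j}+\frac{\gamma S}{U}\Bigr).
\]
Hence $\hat F_i(\hat p)=p_i+\frac12\log(c_i/r_i)$.
\end{proof}

Coercivity can be read off from a feasible flow.

\begin{lemma}\label{lem:coercive}
If~\eqref{eq:primal} has a solution $\rho$ with the same pattern as $A'$, then $\Phi$ is coercive on~$K$.
\end{lemma}

\begin{proof}
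Let $\varepsilon=\min_{j\in[n]}\rho_{n+1,j}>0$. For $p\in K$, let $m=\max_ip_i$ and $\delta=\max\{p_i-p_j:A_{ij}>0\}$. Multiply the conservation constraint at page $i$ by $p_i$ and sum over $i\in[n]$. As $p\ge0$ and $\sum_{i,j\in[n]}\rho_{ij}=2\alpha-1$, we obtain
\[
\varepsilon m\le\sum_j\rho_{n+1,j}\,p_j=\sum_{i,j}\rho_{ij}(p_i-p_j)+\sum_i\rho_{i,n+1}\,p_i\le(2\alpha-1)\delta+(1-\alpha)m .
\]
Since $S\ge A_{\min}e^\delta$ and $T\ge e^m$,
\[
\Phi(p)\ge\log A_{\min}+\delta+\gamma m\ge\log A_{\min}+\frac{\varepsilon m}{2\alpha-1}.\qedhere
\]
\end{proof}

We can now prove Fercoq's theorem~\cite[Theorems~4.5 and~4.6]{Fercoq}.

\begin{theorem}\label{thm:effective}
Suppose that some primal feasible point has the same pattern as $A'$. Then a HOTS vector exists and is unique up to a multiplicative constant. From every initial point, the scores of Algorithm~\ref{alg:hots} converge to a HOTS vector $\exp(\hat p^{\,*})$, linearly at rate $\abs{\lambda_2(\nabla\hat F(\hat p^{\,*}))}<1$, and $\hat p^{\,*}$ is dual optimal. The eigenvalues of $\nabla\hat F(\hat p^{\,*})$ lie in $(-1,1]$, and the eigenvalue $1$ is simple.
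\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, $\hat F(p,p_{n+1})=(F(p),\ell(p))$, where $\ell=\frac12\log(U/V)$ is smooth and satisfies $\ell(p+t\one)=\ell(p)+t$. By Lemma~\ref{lem:coercive} and Theorem~\ref{thm:general}, $p^k$ converges to a fixed point $p^*$ of $F$, linearly at rate $\abs{\lambda_2(\nabla F(p^*))}$. As $\ell$ and $\exp$ are locally Lipschitz, $y^k=\exp(p^k,\ell(p^{k-1}))$ converges at the same rate to $\exp(\hat p^{\,*})$, where $\hat p^{\,*}=(p^*,\ell(p^*))$ is fixed by $\hat F$. Uniqueness and dual optimality follow from Lemmas~\ref{lem:convex} and~\ref{lem:reduce}. Finally, $\nabla\hat F(\hat p^{\,*})$ is block triangular, with diagonal blocks $\nabla F(p^*)$ and~$0$. The two Jacobians thus have the same $\abs{\lambda_2}$, and Lemma~\ref{lem:spectrum} gives the last assertion.
\end{proof}

\begin{remark}
The hypothesis is also necessary for a HOTS vector to exist (compare~\cite[Lemma~4.3]{Fercoq}). At a fixed point $p$ of $F$, put $\rho_{ij}=(2\alpha-1)P_{ij}$, $\rho_{i,n+1}=(1-\alpha)e^{p_i}/U$, $\rho_{n+1,j}=(1-\alpha)e^{-p_j}/V$ and $\rho_{n+1,n+1}=0$. Page $i$ has outflow $(2\alpha-1)r_i$ and inflow $(2\alpha-1)c_i$, which are equal. So $\rho$ satisfies~\eqref{eq:primal}, and it has the same pattern as $A'$.
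\end{remark}

\section{Comparison with the earlier proof}\label{sec:comparison}

Several ingredients that we have reproved are Fercoq's. The reduced dual function $\Phi$, its strict convexity and the expression of the Jacobian through its Hessian are in~\cite{FercoqPerron,Fercoq}. The identities~\eqref{eq:sums}, in the ideal case, underlie his non-strict Lyapunov inequality~\cite[Theorem~3.9]{Fercoq}. The second half of the proof of Theorem~\ref{thm:general} is the classical linearization argument~\cite{Ostrowski}, which he also uses. The formulas for the optimal $(\mu,a,b)$ are Tomlin's, and bounding the logarithm by its tangent is a standard device of majorization methods~\cite{LZ}.

What we add is the use of the single matrix $W$ and of the two sums of squares attached to it, together with a direct coercivity estimate. They replace three parts of the proof in~\cite{Fercoq}.

\begin{enumerate}
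\item \emph{Identification of the limit points.} In~\cite{Fercoq}, one starts a second orbit at a limit point, shows that $(\mu,a,b)$ is constant along it, and applies the convergence theorem for the ideal algorithm. That theorem rests on the existence of balancings~\cite{EHRS} and on a nonlinear Perron-Frobenius theorem~\cite{Nussbaum}. Here, the limit points are zeros of $R$, hence fixed points (Lemma~\ref{lem:descent}).

\item \emph{The lower bound on the spectrum.} In~\cite{Fercoq}, the Jacobian is computed entry by entry and split into a positive stochastic matrix and a matrix of rank one, and the Perron-Frobenius theorem is applied to the first. Here, the bound is one displayed line in Lemma~\ref{lem:spectrum}, which uses only that a variance is at most a second moment.

\item \emph{Existence and coercivity.} In~\cite{Fercoq}, these come from a duality theorem under a constraint qualification~\cite{Schneider}. Here, they come from summing the conservation constraints against $p$ (Lemma~\ref{lem:coercive}).
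\end{enumerate}

\end{document}
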